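# Solving Large Contractive Games over Noisy Uplinks: A Sharp Error Floor and the Exact Complexity Exponent for Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Nash seeking in the model of Nekouei, Nair, Alpcan and Evans. There, $N$ players send their actions to system nodes over noisy uplink channels and get back noisy partial derivatives of their utilities. We consider games on a sufficiently large box whose gradient step is a $q$-contraction, and we let $N\to\infty$.

For every i.i.d. zero-mean uplink noise of variance $\sigma^2$, the accuracy $\epsilon_0=\sigma q\sqrt{N/(1-q^2)}$ is a sharp threshold. Error $\sqrt\rho\,\epsilon_0$ is reached in $O(\log N)$ iterations if $\rho>1$. If $\rho<1$, it requires $e^{\Omega(N)}$ iterations, even in potential games.

For Gaussian uplink noise, and for players who share a random seed and may probe outside the box, the complexity at any fixed failure probability below $1/2$ is $\exp\big((\mathcal E(\rho)+o(1))N\big)$. We give $\mathcal E$ explicitly. It does not depend on the downlink noise. It behaves as $\frac{\pi^2}{8}(1-\rho)^2$ near the threshold and as $1/\rho-\log4$ for small $\rho$. The algorithm and the matching lower bound both come from one obstacle problem in planar potential theory.

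**Index Terms:** Nash seeking, information-based complexity, errors in variables, high-dimensional deconvolution, potential theory.

## I. Introduction

### A. Motivation

In a networked game, the action that a player selects is often not the action that the system evaluates. It is disturbed in transmission or actuation, and the player does not see the disturbance. Nekouei, Nair, Alpcan and Evans [1] built this feature into a model of distributed Nash seeking. They asked how many iterations any algorithm needs to locate a Nash equilibrium (NE) with a given accuracy.

The two directions of communication have different effects. Noise added to a reply can be averaged out. Noise added to an action passes through a nonlinear function, so averaging recovers a smoothed game whose equilibrium is in the wrong place. This paper determines how much accuracy is lost in this way and how many iterations it takes to recover it.

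### B. Related Work

Oracle complexity originates in [2], and information-theoretic lower bounds for noisy first-order oracles were developed in [3], [4]. These oracles receive their queries intact. The same is true in recent analyses of noisy gradient play, such as [5].

The paper [1] allows noise in both directions. For Gaussian channels, and a class of games whose Jacobians have norm at least $\gamma$, it proves a lower bound of order $1/(\gamma^2\epsilon^2)$. That bound involves neither $N$ nor the uplink noise. The hard instances of [1] are quadratic, so uplink noise acts on them as zero-mean noise in the replies. No matching algorithm is given there.

Bounds on the bias caused by Gaussian smoothing appear in [6], and oracles with a prescribed bias–variance tradeoff are studied in [7]. In statistics, an unobserved perturbation of a chosen input is called a Berkson error. Regression with such errors is treated in [8], [9], and Gaussian errors are known to produce logarithmic rates in fixed dimension. Active learning of a scalar threshold under uniform Berkson errors is analyzed in [10]. We know of no earlier result that identifies the threshold or the exponent as the dimension grows.

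Several ideas used below are borrowed:

- Convex duality is combined with complex analysis for linear estimation problems in [11], [12].
- Moment matching for Gaussian mixtures is used in [13].
- Near-uniformity of a Gaussian modulo a lattice is the smoothing phenomenon of [14].
- Convolution powers of signed functions are studied in [15].
- Locating the support of an equilibrium measure by convexity is classical [16].

### C. Contributions

We consider $q$-contractive games on a box under the partial-derivative computation model of [1], as $N\to\infty$.

First, we locate a sharp error floor for arbitrary i.i.d. zero-mean uplink noise of finite variance. Gradient play gets arbitrarily close to the floor in $O(\log N)$ iterations. Improving on the floor by any fixed factor takes exponentially many iterations, even for a centralized algorithm solving a strongly concave maximization problem.

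Our main result concerns Gaussian uplink noise. It gives the exact exponential growth rate of the complexity at every fixed fraction of the floor, for distributed algorithms with a common random seed. The lower bound also covers the deterministic algorithms of [1]. For strongly monotone Lipschitz games with condition number $\kappa>3$, we obtain upper and lower exponents that differ only by replacing $\kappa-1$ with $\kappa-3$.

Section II fixes the model, and Section III states and interprets the results. The proofs are in Section IV, followed by concluding remarks in Section V.

## II. System Model

### A. Game-theoretic Set-up

Player $i\in\{1,\dots,N\}$ has a scalar action $x^i$ and a utility $u_i:\mathbb R^N\to\mathbb R$. The action space is $\mathcal S=[-B,B]^N$. The pseudo-gradient $F$ has components $F_i=\partial u_i/\partial x^i$. Every continuous $F$ is the pseudo-gradient of some game, as one sees by integrating $F_i$ in $x^i$.

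**Definition 1.** For $0<q<1$, the class $\mathcal G_q$ consists of the games for which $x\mapsto x+F(x)$ is $q$-Lipschitz on $\mathbb R^N$ in the Euclidean norm. We put $\Gamma=q^2/(1-q^2)$.

In such a game each $u_i$ is concave in $x^i$. The unique NE $x^\star$ is the fixed point of $x\mapsto\Pi(x+F(x))$, where $\Pi$ is the projection onto $\mathcal S$.

**Definition 2.** The class $\mathcal M_{\mu,L}$ consists of the games for which $-F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^N$. We put $\kappa=L/\mu$.

We have $\mathcal G_q\subset\mathcal M_{1-q,1+q}$. Conversely, every game in $\mathcal M_{\mu,L}$ lies in some $\mathcal G_q$ once its utilities are multiplied by a suitable step size.

### B. Communication Model

Player $i$ is served by the utility system node (USN) with index $\pi(i)$. There are at most $N$ USNs, and the assignment is arbitrary. At time $k$, USN $l$ receives $x_k+W_{k,l}$, where $W_{k,l}\in\mathbb R^N$ is uplink noise. Player $i$ then receives
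$$\hat y^i_k=F_i\big(x_k+W_{k,\pi(i)}\big)+V^i_k, \tag{1}$$
where $V_k^i$ is downlink noise.

The model of [1] also has constraint system nodes. Each constraint of a box involves one player, so the messages of these nodes depend only on the recipient's own action and on independent noise.

### C. Nash Seeking Algorithms

Each player chooses $x_k^i\in\mathbb R$ as a function of its own past actions and messages. As in the update rule of [1], these trial actions need not lie in $\mathcal S$. We make one addition: the players may use a common random seed, independent of the game and of the noise.

An algorithm is called *pooled* if every player may also use the histories of all other players. Algorithms are not pooled unless we say so.

### D. The Complexity Criterion

For a class $\mathcal G$, define
$$T^\star_{\epsilon,\delta}(\mathcal G)=\inf\Big\{T\ge1:\ \text{some algorithm has }\sup_{\mathcal G}\Pr\big(\|x_{T+1}-x^\star\|\ge\epsilon\big)\le\delta\Big\}.$$

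### E. Modeling Assumptions

1. The coordinates of the $W_{k,l}$ are i.i.d. with mean zero and variance $\sigma^2>0$. Their law does not depend on $N$.
2. The $V_k^i$ have mean zero and variances bounded by a constant. They may vanish. All noise terms are independent.
3. The half-width of the box satisfies $\epsilon_0\le B\le N^{O(1)}$, where $\epsilon_0=\sigma\sqrt{\Gamma N}$.

### F. Notations

We write $\epsilon=\sqrt\rho\,\epsilon_0$ and let $N\to\infty$ with $q,\rho,\delta$ fixed. Thus the permitted squared error per player is constant. Positive constants $c,C$ do not depend on $N$, and logarithms are natural. The standard Gaussian density is $\phi$, and $\|\nu\|$ is the total variation norm of a measure $\nu$.

## III. Results and Discussions

### A. Arbitrarily Distributed Uplink Noise

**Theorem 1.** Let Assumptions 1–3 hold, and let $0<\delta<1$.

(a) If $\rho>1$, then $T^\star_{\epsilon,\delta}(\mathcal G_q)=O(\log N)$. Projected gradient play achieves this without a random seed.

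(b) If $0<\rho<1$, then $T^\star_{\epsilon,\delta}(\mathcal G_q)\ge e^{cN}$ for some $c>0$ and all large $N$. This remains true if algorithms are pooled and all players have the same utility function.

*Proof:* See Subsection IV-A.

The floor $\epsilon_0$ depends on the uplink only through its variance. Part (b) is also a statement about optimization. Take $q=(\kappa-1)/(\kappa+1)$. Then the sharp floor for smooth strongly convex minimization with condition number $\kappa$ and perturbed queries is $\frac{\kappa-1}{2\sqrt\kappa}\sigma\sqrt N$.

### B. Gaussian Uplink Noise

For $0<\theta<\pi/2$ define
$$f_\rho(\theta)=\pi\cot\theta\Big(1-\frac{\pi\rho}{4\theta}\Big)-\frac12\int_0^1\log\Big(1+\frac{\pi^2}{4(t\,\theta\tan\theta+\operatorname{artanh}t)^2}\Big)dt, \tag{2}$$
and let $\mathcal E(\rho)=\sup_{\theta}f_\rho(\theta)$.

**Theorem 2.** Let Assumptions 1–3 hold with Gaussian uplink noise. For every $\rho>0$ and $0<\delta<1/2$,
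$$\lim_{N\to\infty}\frac1N\log T^\star_{\epsilon,\delta}(\mathcal G_q)=\mathcal E(\rho).$$
If each player has its own USN, the same limit holds for pooled algorithms.

*Proof:* See Subsection IV-B.

The exponent does not depend on the downlink noise, the assignment of players to USNs, or $\delta$. The parameters $q$ and $\sigma$ enter only through $\rho$.

The exponent is attained by a form of gradient play. The players add a common dither to their actions and multiply the replies by a common weight, which may be negative. The dither and the weight are chosen so that the uplink noise appears smaller than it is.

**Corollary 1.** The exponent is positive for $0<\rho<1$ and zero for $\rho\ge1$. Moreover,
$$\mathcal E(\rho)=\Big(\frac{\pi^2}8+o(1)\Big)(1-\rho)^2\quad(\rho\uparrow1),\qquad \mathcal E(\rho)=\frac1\rho-\log4+o(1)\quad(\rho\downarrow0).$$

*Proof:* See Subsection IV-C.

For small fixed $\rho$, therefore, $\log T^\star_{\epsilon,\delta}$ is approximately $\Gamma N^2\sigma^2/\epsilon^2$. In the bound of [1], the factor $1/\epsilon^2$ counts iterations. For nonlinear games with a noisy uplink, it appears in the exponent.

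### C. Strongly Monotone Games

**Corollary 2.** Let Assumptions 1 and 2 hold with Gaussian uplink noise. Fix $\mu,L$ with $\kappa>3$, and fix $D>0$ and $0<\delta<1/2$. If $\epsilon^2=DN\sigma^2$ and $\sigma\sqrt{\kappa N}\le B\le N^{O(1)}$, then
$$\mathcal E\Big(\frac D{\kappa-3}\Big)-o(1)\le\frac1N\log T^\star_{\epsilon,\delta}(\mathcal M_{\mu,L})\le\mathcal E\Big(\frac D{\kappa-1}\Big)+o(1).$$

*Proof:* See Subsection IV-D.

## IV. Derivations of Results

Dividing actions and messages by $\sigma$ preserves the game classes, so we assume $\sigma=1$.

### A. Proof of Theorem 1

#### 1) Dithered gradient play

The following lemma gives all our upper bounds.

**Lemma 1.** For each $N$, let $\nu$ be a finite signed measure on $\mathbb R^N$ of total mass one. Let $K$ be its convolution with the law of an uplink noise vector. Suppose that zero-mean probability measures $\bar K$ satisfy
$$\limsup_N\frac1N\int\|z\|^2d\bar K<\rho,\qquad \beta:=\int\|z\|\,d|K-\bar K|=o(\sqrt N).$$
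Then $T^\star_{\epsilon,\delta}(\mathcal G_q)=O(\mathcal V\log N)$, where $\mathcal V=\|\nu\|\int(1+\|z\|^2/N)\,d|\nu|$.

*Proof.* Let $Z\sim\bar K$ and $\bar F(x)=\mathbb EF(x+Z)$. Let $\bar x$ be the NE for $\bar F$. Since $\mathbb EZ=0$ and $\Pi$ is nonexpansive,
$$\|\bar x-x^\star\|^2\le q^2\,\mathbb E\|\bar x+Z-x^\star\|^2=q^2\big(\|\bar x-x^\star\|^2+\mathbb E\|Z\|^2\big).$$
Hence
$$\|\bar x-x^\star\|^2\le\Gamma\,\mathbb E\|Z\|^2, \tag{3}$$
and so $\epsilon-\|\bar x-x^\star\|\ge c\sqrt N$ for large $N$.

Start from $x=0$. In each step, use the seed to draw $\Delta\sim|\nu|/\|\nu\|$, and put $\omega=\|\nu\|\frac{d\nu}{d|\nu|}(\Delta)$. Play $x$ and then $x+\Delta$, obtaining reply vectors $Y_0$ and $Y_1$. Update
$$x\leftarrow\Pi(x+\gamma\hat F),\qquad \hat F=(1-\omega)Y_0+\omega Y_1.$$
Each player needs only its own coordinates of $Y_0$ and $Y_1$.

Put $\mu=1-q$ and $L=1+q$. Since $\mathbb E\omega=1$, we have, conditionally on $x$,
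$$\mathbb E\hat F=\int F(x+z)\,dK,\qquad\|\mathbb E\hat F-\bar F(x)\|\le L\beta,\qquad \mathbb E\|\hat F-F(x)\|^2\le CN\mathcal V.$$
For $\gamma\le\mu/L^2$, the map $x\mapsto x+\gamma\bar F(x)$ is $(1-\gamma\mu/2)$-Lipschitz. The mean squared distance $a_k$ from $\bar x$ after $k$ steps therefore satisfies
$$a_{k+1}\le(1-\gamma\mu/2)a_k+2\gamma L^2\beta^2/\mu+C\gamma^2N\mathcal V.$$
Take $\gamma=\gamma_0/\mathcal V$. After $O(\mathcal V\log N)$ steps, $a_k\le(C\gamma_0+o(1))N$. For a small constant $\gamma_0$, Markov's inequality completes the proof. ∎

Part (a) follows by taking $\nu$ to be the point mass at $0$ and $\bar K=K$.

#### 2) Hiding the equilibrium in a cylinder

We use the extension theorem of Wells [17] (see also [18]). Let values $\psi$ and vectors $G$ be prescribed on a subset of $\mathbb R^N$. They extend to a function with $q$-Lipschitz gradient, equal to $G$ on the subset, if and only if all pairs $x,x'$ in the subset satisfy
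$$\Big|\psi(x)-\psi(x')-\tfrac12\langle G(x)+G(x'),x-x'\rangle\Big|\le\frac q4\|x-x'\|^2-\frac1{4q}\|G(x)-G(x')\|^2. \tag{4}$$

Fix $\rho'\in(\rho,1)$ and an integer $m$. Write $x=(y,z)\in\mathbb R^m\times\mathbb R^n$ with $n=N-m$. Put
$$r=\sqrt{\rho'n},\qquad d=\sqrt\Gamma\,r,\qquad\psi_0(x)=\frac q2\sum_{j=1}^my_j|y_j|.$$
The gradient of $\psi_0$ is $q$-Lipschitz. For $1\le j\le m$, prescribe the values and gradients of $\psi_0$ on $\{\|z\|\ge r\}$. At the point $d\mathbf e_j$, prescribe the value $d^2/2$ and the gradient $d\mathbf e_j$.

For $x'=d\mathbf e_j$, the left and right sides of (4) are
$$\frac d2(|y_j|-qy_j)\qquad\text{and}\qquad\frac d2(|y_j|-qy_j)+\frac q4(\|z\|^2-r^2).$$
Thus an extension $\psi_j$ exists. Let game $j$, for $0\le j\le m$, have the common utility $\psi_j(x)-\|x\|^2/2$. These games lie in $\mathcal G_q$, and for $j\ge1$ the NE is $d\mathbf e_j\in\mathcal S$.

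Let $W$ be one coordinate of the uplink noise. If $t\downarrow0$ and $a\to a_0\in[-\infty,\infty]$, then $(1-e^{-t(a+W)^2})/t\to(a_0+W)^2$. By Fatou's lemma, for $\rho''\in(\rho',1)$ there is $t>0$ with
$$\sup_a\mathbb Ee^{-t(a+W)^2}\le1-t\rho''.$$
By Chernoff's bound, any received action vector lies in $\{\|z\|<r\}$ with conditional probability at most $e^{-t(\rho''-\rho')n}$. Runs on games $j$ and $0$ with the same seed and noise therefore coincide, except with probability at most $NTe^{-cn}$.

The average squared distance from any point to $J$ of the points $d\mathbf e_j$ is at least $d^2(1-1/J)$. So a ball of radius $\epsilon<d$ contains at most $(1-\epsilon^2/d^2)^{-1}$ of them. Averaging the success probability over $j$ gives
$$1-\delta\le\frac1{m(1-\epsilon^2/d^2)}+NTe^{-cn}.$$
Since $\epsilon^2/d^2\to\rho/\rho'<1$, choosing $m$ large proves (b). ∎

### B. Proof of Theorem 2

The proof has five steps.

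1. We solve an extremal problem whose value is $\mathcal E$.
2. We turn its solution into a dither, which proves the upper bound.
3. By duality, a radial function on a ball can be hidden from Gaussian averages by an exponentially small correction.
4. We use a lattice to hide many powers of a function at once.
5. We embed two such functions in games that the players cannot distinguish.

For a finite measure $\nu$ on $\mathbb R^n$, put $\mathcal L\nu(s)=\int e^{-s\|z\|^2/2}d\nu(z)$. A Gaussian integral gives, for $\operatorname{Re}p\ge0$,
$$\mathcal L(\nu*\phi)(p)=(1+p)^{-n/2}\,\mathcal L\nu(s),\qquad s=\frac p{1+p}. \tag{5}$$
We regard $s$, $p$ and $w=i/s$ as three coordinates for the same point, so that $p=i/(w-i)$. The half-plane $\operatorname{Re}s>0$ is $\mathbb H=\{\operatorname{Im}w>0\}$. The half-plane $\operatorname{Re}p>0$ is both $\{\operatorname{Im}w>1\}$ and the disc $\mathbb D=\{|s-\frac12|<\frac12\}$.

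At $w=y+i$ we have $p=i/y$ and $\log|1+p|=\ell(y)$, where
$$\ell(y)=\tfrac12\log(1+y^{-2}).$$
The function $\ell$ is convex on each side of $0$.

#### 1) The extremal problem

Fix $E>0$. Let $v$ be the upper envelope of all subharmonic functions on $\mathbb H$ that are at most $E$ everywhere and at most $\ell(y)$ at $y+i$. Put
$$u=v-\log|1+p|,\qquad\Sigma_b=\{y+i:|y|\ge b\}.$$

**Lemma 2.** There is $b\in(0,\infty)$ with the following properties.

(a) We have $0\le v\le E$, and $E-v$ is the Green potential in $\mathbb H$ of a positive measure on $\Sigma_b$ that is symmetric in $y$. Moreover, $v$ is the bounded harmonic function on $\mathbb H\setminus\Sigma_b$ with boundary values $E$ on $\mathbb R$ and $\ell$ on $\Sigma_b$.

(b) On $\operatorname{Re}p>0$ we have $u(p)\le u(\operatorname{Re}p)\le0$. The restriction of $u$ to this half-plane extends harmonically across $p=0$, with $u(0)=0$. Its derivative there along the real axis is $-\varrho$, for some $\varrho=\varrho(E)\in[0,1]$.

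(c) If $E<\mathcal E(\rho)$, then $\varrho(E)>\rho$. If $E>\mathcal E(\rho)$, then $\varrho(E)<\rho$.

*Proof.* We use standard facts of potential theory [19].

(a) Let $h$ be the bounded continuous function that is harmonic off the line $\operatorname{Im}w=1$, equals $E$ on $\mathbb R$, and equals $\min(E,\ell)$ on that line. Every competitor is at most $h$. The upper semicontinuous regularization of $v$ is therefore a competitor, and so it equals $v$. The function $E(1-\operatorname{Im}w)_+$ is also a competitor, so
$$0\le E-v\le E\min(1,\operatorname{Im}w). \tag{6}$$
Poisson modification shows that $v$ is harmonic off the closed symmetric contact set $\Sigma=\{y+i:v(y+i)=\ell(y)\}$. By (6) and the Riesz decomposition, $E-v$ is the Green potential of a symmetric measure $\lambda$ on $\Sigma$. This measure is nonzero, because the constant $E$ is not a competitor. Consequently
$$\psi(y):=\ell(y)-v(y+i)=\ell(y)-E+\int\ell\Big(\frac{y-y'}2\Big)d\lambda(y').$$

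On each component of $\{y>0:\psi(y)>0\}$, this formula shows that $\psi$ is convex. By monotone convergence, $\psi$ tends to zero at any finite positive endpoint. It also tends to zero at infinity, since $\psi\le\ell$. A positive convex function cannot tend to zero at both ends of an interval. So the only component is an interval $(0,b)$, and $\psi$ decreases on it. Thus $\Sigma=\Sigma_b$.

A potential whose restriction to the support of its measure is finite and continuous is continuous everywhere. Together with (6), this proves (a).

(b) On $\operatorname{Re}p>0$, the function $u$ is the Poisson integral of $u(i\xi)=-\psi(1/|\xi|)$. These boundary values vanish for $|\xi|\le1/b$ and are nonincreasing in $|\xi|$. This gives the inequalities, and reflection gives the extension. Finally, $-\log|1+p|\le u\le0$ gives $\varrho\in[0,1]$.

(c) For $A>0$, consider the Schwarz–Christoffel map
$$\Psi_A(\zeta)=A\zeta+\frac1\pi\log\frac{1+\zeta}{1-\zeta}.$$
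It maps $\mathbb H$ conformally onto $\mathbb H\setminus\Sigma_{b(A)}$ and maps $(-1,1)$ onto $\mathbb R$. Here
$$b(A)=\min_{t>1}\Big(At+\frac1\pi\log\frac{t+1}{t-1}\Big)$$
takes every positive value. Write $A=\frac2\pi\theta\tan\theta$ and $\tau=\cot\theta$. Then $\Psi_A(i\tau)=i$, and (2) reads
$$f_\rho(\theta)=\pi\tau-\frac{\pi\rho}{2A}-\int_0^1\ell(\Psi_A(t))\,dt. \tag{7}$$

Let $v_A$ solve the Dirichlet problem in (a) with $b(A)$ in place of $b$, and put $u_A=v_A-\log|1+p|$. Then $u_A$ vanishes on the slits, equals $E+\ell$ on $\mathbb R$, and has a logarithmic pole at $w=i$. Hence
$$u_A(\Psi_A(\zeta))=\log\Big|\frac{\zeta-i\tau}{\zeta+i\tau}\Big|+\frac1\pi\int_{-1}^1\frac{\operatorname{Im}\zeta}{|\zeta-t|^2}\big(E+\ell(\Psi_A(t))\big)dt.$$
For $\zeta=iY$ with $Y\to\infty$ we have $p\sim1/(AY)$. Therefore $u_A=-\varrho_Ap+o(p)$, where
$$\varrho_A=\rho+\frac{2A}\pi\big(f_\rho(\theta)-E\big). \tag{8}$$
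The maximum principle gives $v\le v_A$, with equality when $b(A)=b$. Thus $\varrho=\max_A\varrho_A$, and (c) follows from (8). ∎

Since $f_\rho(\theta)\to0$ as $\theta\uparrow\pi/2$, we have $\mathcal E(\rho)\ge0$.

#### 2) Construction of the dither

Let $E>\mathcal E(\rho)$. Choose $\eta>0$ with $\varrho+3\eta<\rho$.

**Lemma 3.** There are an integer $M\ge2/\eta$ and a real rational function $g$ such that:

- $g(0)=1$ and $g'(0)\ge M(1-\varrho-\eta)$;
- $\sup_{\operatorname{Re}s\ge0}|g(s)|<e^{M(E+\eta)}$;
- $|g(s)|\le|1+p|^{(1+\eta)M}$ when $\operatorname{Re}p=0$.

*Proof.* Work in the coordinate $s$. By Lemma 2, $v|_{\mathbb D}$ extends continuously to $\overline{\mathbb D}$ and harmonically across $0$. It has $v(0)=0$ and $v'(0)=1-\varrho$.

For $0<r<1$, the map $\Theta(s)=\frac12+r(s-\frac12)$ sends $\overline{\mathbb D}$ into $\mathbb D$. It also sends the closed right half-plane into the open one. As $r\uparrow1$, the function $v\circ\Theta-v(\Theta(0))$ tends to $v$ uniformly on $\overline{\mathbb D}$, and in $C^2$ near $0$.

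Fix $r$ close to one. Truncate the measure in Lemma 2(a) to a compact set. Then approximate it by finitely many symmetrically placed atoms whose masses are multiples of $1/M$. This yields a real finite Blaschke product $\mathcal B$ of the right half-plane for which $\frac1M\log|\mathcal B|$ approximates $v-E$ locally uniformly in $\mathbb D$. By harmonicity, derivatives are approximated as well.

Put $g=\mathcal B\circ\Theta/\mathcal B(\Theta(0))$. For sufficiently good approximations the first property holds. The second follows from $|\mathcal B|\le1$ and $v\ge0$.

At $p=i\xi$, the difference $\frac1M\log|g|-v$ is even in $\xi$ and vanishes at $0$. It is uniformly small, and its second derivative is small on a fixed neighborhood of $0$. It is therefore at most $\eta\log|1+i\xi|$. Since $v\le\log|1+i\xi|$ there, the third property follows. Replacing $g$ by a power makes $M\ge2/\eta$. ∎

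Put $M'=\lceil(1+\eta)M\rceil+1\le(1+2\eta)M$. Let $k=\lfloor N/(2M')\rfloor$ and $n=2M'k$.

Choose a fixed contour in the open left half-plane that surrounds the poles of $g$ and on which $|g|\le e^{M(E+\eta)}$. Then $g^k$ is the Laplace transform of a signed measure on $[0,\infty)$. This measure has an atom $g(\infty)^k$ at $0$ and the density
$$\frac1{2\pi i}\oint g(s)^ke^{st}\,ds,$$
whose modulus is at most $Ce^{kM(E+\eta)}e^{-ct}$.

Let $\nu_0$ be the rotation-invariant signed measure on $\mathbb R^n$ with $\mathcal L\nu_0=g^k$. Extend it to $\nu$ on $\mathbb R^N$ by setting the remaining $N-n=O(1)$ coordinates to zero. Then $\nu$ has mass one and
$$\mathcal V\le Ce^{N(E+\eta)}. \tag{9}$$

We next show that $K=\nu*\phi$ is nearly positive. By (5), $\mathcal L(\nu_0*\phi)=h^k$, where $h(p)=(1+p)^{-M'}g(s)$. Put
$$\bar m=-h'(0)=M'-g'(0)\le M(\varrho+3\eta),\qquad\chi(\xi)=e^{i\bar m\xi}h(i\xi).$$
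Then $|\chi(\xi)|\le(1+\xi^2)^{-1/2}$, $\chi'(0)=0$, and $\chi''$ is bounded. Also $\chi(\xi)=1-c_0\xi^2/2+O(|\xi|^3)$ with $c_0$ real, and the modulus bound forces $c_0\ge1$.

It follows that $\chi(\xi/\sqrt k)^k$ and its first two derivatives converge pointwise to $e^{-c_0\xi^2/2}$ and its derivatives. They are bounded by $C(1+\xi^2)(1+\xi^2/k)^{-(k-2)/2}$, which is at most $C'(1+\xi^2)^{-1}$ for large $k$. So the convergence also holds in $L^2$.

Now $\chi(\xi/\sqrt k)^k$ is the Fourier transform of the image of $\nu_0*\phi$ under $t=(\|z\|^2/2-k\bar m)/\sqrt k$. By Plancherel and Cauchy–Schwarz, the density of this image converges to a Gaussian density in $L^1((1+|t|)dt)$. Since $\nu_0*\phi$ is radial, we conclude that
$$\int(1+\|z\|^2/N)\,dK^-\to0.$$
Moreover,
$$\int\|z\|^2dK=2k\bar m+N-n\le(\varrho+3\eta)N+O(1).$$
Lemma 1 therefore applies with $\bar K=|K|/\|K\|$. Using (9), and letting $\eta\downarrow0$ and then $E\downarrow\mathcal E(\rho)$, proves the upper bound.

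#### 3) Hiding a radial function

For the lower bound we may assume $\mathcal E(\rho)>0$. Fix $0<E<\mathcal E(\rho)$ and $\rho<\rho'<\varrho(E)$.

**Lemma 4.** There is $c_1>0$ such that the following holds for all large $n$. Let $f:\mathbb R^n\to[-1,1]$ be continuous and radial, and vanish for $\|z\|^2\ge\rho'n$. Then some real function $\tilde f$ satisfies
$$\|\tilde f\|_\infty+\operatorname{Lip}(\tilde f)\le e^{-c_1n},\qquad\|(f-\tilde f)*\phi\|_\infty\le e^{-En/2}.$$

*Proof.* Put $\tilde p=p+(1+p)/n$. Let $\mathcal A$ be the absolutely convex hull of the functions $e^{-\tilde p\|z\|^2/2}$ with $p\in i[-1/b,1/b]$. Its members are bounded by one and are $C\sqrt n$-Lipschitz. In the complex space $C_0(\mathbb R^n)$, consider the absolutely convex neighborhood of zero
$$\mathcal C=\{g*\phi+h:\ g\in\mathcal A,\ \|h\|_\infty\le e^{-En/2}\}.$$

Let $\nu$ be a complex measure whose integrals over members of $\mathcal C$ have modulus at most one, and put $K=\nu*\phi$. Then $\|\nu\|\le e^{En/2}$, and $|\mathcal LK(\tilde p)|\le1$ on $\Sigma_b$. By (5),
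$$\mathcal LK(\tilde p)=(1+p)^{-n/2}G(s),\qquad G(s)=(1+1/n)^{-n/2}\,\mathcal L\nu\Big(\frac{1+ns}{1+n}\Big).$$
The subharmonic function $\frac2n\log|G|$ is at most $E$ on $\mathbb H$ and at most $\ell$ on $\Sigma_b$. By Lemma 2(a) it is at most $v$. Thus
$$|\mathcal LK(\tilde p)|\le e^{nu(p)/2}\qquad(\operatorname{Re}p>0).$$

Since $\rho'<\varrho$, we can choose $p_0>0$ with $u(p_0)+\rho'p_0=-6c_1<0$. On the line $\operatorname{Re}p=p_0$ we have both $u\le u(p_0)$ and $u\le E-\log|1+p|$. Hence
$$|\mathcal LK(\tilde p)|\le Ce^{nu(p_0)/2}|1+p|^{-2}$$
on that line. By Laplace inversion, the image of $K$ under $\|z\|^2/2$ has density at most $Ce^{-3c_1n}$ in modulus on $[0,\rho'n/2]$. For large $n$ it follows that
$$\Big|\int f*\phi\,d\nu\Big|=\Big|\int f\,dK\Big|\le e^{-2c_1n}.$$

This holds for every such $\nu$, so the Hahn–Banach theorem gives $e^{2c_1n}f*\phi\in\overline{\mathcal C}\subset2\mathcal C$. Take $\tilde f=2e^{-2c_1n}\operatorname{Re}g$ for the corresponding $g\in\mathcal A$. ∎

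#### 4) Matching many moments

A player can use the whole distribution of its replies, so hiding the mean is not enough. We will also hide higher moments, using a source of randomness that the players cannot control.

**Lemma 5.** Let $m\ge2$ and $\Omega>0$ satisfy $5^me^{-\Omega^2/2}\le\frac12$, and put $r_0=m/(e\Omega)$. There is a lattice $\Lambda\subset\mathbb R^m$ such that:

- its covolume is the volume of a ball of radius $r_0$;
- its minimum distance is at least $r_0/2$;
- every translate of a standard Gaussian, reduced modulo $\Lambda$, has density within $2\cdot5^me^{-\Omega^2/2}$ of one, relative to the uniform law.

*Proof.* Let $r_m$ be the radius of the ball of volume one. Stirling's bound gives $2\pi r_m^2>m/e$. Hence $r=\max\{r_m/2,\ m/(2\pi er_m)\}$ is less than $r_m$.

By Siegel's theorem [20], the expected number of nonzero points of a Haar-random lattice of covolume one in a ball equals the volume of that ball. These points come in pairs, and the dual lattice has the same law. So some lattice of covolume one and its dual both have minimum distance at least $r$. Scale this lattice by $r_0/r_m$ to get $\Lambda$. Then $2\pi\Lambda^*$ has minimum distance at least $\Omega$.

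By Poisson summation, the deviation of the density from one is at most $\sum_{\xi\in2\pi\Lambda^*\setminus0}e^{-\|\xi\|^2/2}$. A packing bound shows that this sum is at most
$$\sum_{j\ge1}(2j+3)^me^{-j^2\Omega^2/2}\le\sum_{j\ge1}\big(5^me^{-\Omega^2/2}\big)^j.\qquad∎$$

For a small constant $\eta>0$, put
$$m=\lceil\eta N\rceil,\qquad n=N-2m,\qquad j_0=\lceil2EN/\log N\rceil.$$

**Lemma 6.** If $\eta$ is small enough and $N$ is large, there are a random variable $S\in[0,1]$ and functions $H_\pm:\mathbb R^{n+m}\to[-2,2]$ with
$$\operatorname{Lip}(H_\pm)\le\frac{1+\eta}{\sqrt N},\qquad H_\pm(0)=\pm\sqrt{\rho'n/N},$$
such that, for standard Gaussian $W$, all $x$, and all $j\le j_0$,
$$\big|\mathbb EH_\pm(x+W)^j-\mathbb ES^j\big|\le2^{j+2}e^{-En/2}. \tag{10}$$

*Proof.* Apply Lemma 5 with $\Omega^2=(E+4)N$. The deviation in that lemma is then at most $e^{-EN/2}$. Fix a sign. For $z\in\mathbb R^n$ and $z'\in\mathbb R^m$ define
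$$\vartheta(z)=\pm\frac{(\sqrt{\rho'n}-\|z\|)_+}{\sqrt N},\qquad \varsigma(z')=\frac\eta{\sqrt N}\min\{\operatorname{dist}(z',\Lambda),\,r_0/4\}.$$
Let $S=\varsigma(U)$, where $U$ is uniform modulo $\Lambda$.

The range of $S$ is $[0,2a]$, where $a=\eta r_0/(8\sqrt N)\le\frac12$ is bounded away from zero as $N\to\infty$. For $t<2a$ we have $\Pr(S\le t)=(t/8a)^m$. Thus, apart from an atom at $2a$, the variable $S$ has a density $p_S(t)\propto t^{m-1}$ with $p_S\ge8^{-m}$ on $I=[a,2a]$.

For $j\le j_0$ put $f_j(z)=\mathbb E[(\vartheta(z)+S)^j-S^j]$. Lemma 4, applied to $2^{-j-1}f_j$, gives functions $\tilde f_j$ with $\tilde f_0=0$ and
$$\|\tilde f_j\|_\infty+\operatorname{Lip}(\tilde f_j)\le2^{j+1}e^{-c_1n},\qquad\|(f_j-\tilde f_j)*\phi\|_\infty\le2^{j+1}e^{-En/2}. \tag{11}$$
Let $c_z(t)$ be the polynomial in $t$ of degree at most $j_0$ that satisfies
$$\int_I(\vartheta(z)+t)^jc_z(t)\,dt=-\tilde f_j(z),\qquad0\le j\le j_0. \tag{12}$$
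In terms of the orthonormal Legendre polynomials $P_l$ of $I$, it is
$$c_z(t)=-\sum_{l\le j_0}P_l(t)\sum_{j\le l}\frac{P_l^{(j)}(-\vartheta(z))}{j!}\tilde f_j(z).$$

We have $|P_l|\le C_\eta^{\,l+1}$ on the complex disc of radius $3$. Since $j_0=o(N)$, Cauchy's estimates and (11) bound both $|c_z(t)|$ and its Lipschitz constant in $z$ by $e^{-c_1n+o(N)}$. The constant $c_1$ does not depend on $\eta$. For small $\eta$, both quantities are therefore at most $8^{-m}\iota$, where $\iota$ is exponentially small in $N$.

Because $\int_Ic_z=0$, the equation
$$\int_a^{Q_z(t)}(p_S+c_z)=\int_a^tp_S$$
defines an increasing bijection $Q_z$ of $I$. Extend it by the identity on $[0,a]$. The lower bound on $p_S$ gives $|Q_z(t)-t|\le\iota$, and shows that $Q_z(t)$ is $2\iota$-Lipschitz in $z$. On $I$ we also have
$$Q_z'(t)=\frac{p_S(t)}{(p_S+c_z)(Q_z(t))}\le\frac{(1+\iota/a)^m}{1-\iota}=1+o(1).$$

Define
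$$H_\pm(z,z')=\vartheta(z)+Q_z(\varsigma(z')).$$
Its value at $0$ is as claimed. Its Lipschitz constant is at most $(\sqrt{1+\eta^2}+o(1))/\sqrt N$. By (12),
$$\mathbb EH_\pm(z,U)^j=\mathbb ES^j+f_j(z)-\tilde f_j(z).$$
Replacing $U$ by a translated Gaussian changes this by at most $2^je^{-EN/2}$. Averaging over a translated Gaussian $z$ and using (11) proves (10). ∎

#### 5) A hypothesis test

Call the first $n+m$ players *leaders* and the last $m$ players *followers*. Let $x^{\rm L}$ be the vector of the leaders' actions, and put
$$\alpha=\frac{\sqrt{\Gamma N/m}}{1+\eta}\le\sqrt{\Gamma/\eta}.$$
Define two games by
$$F_i(x)=\begin{cases}-x^i,& i\text{ a leader},\\ (1-q^2)\big(\alpha H_\pm(x^{\rm L})-x^i\big),& i\text{ a follower}.\end{cases} \tag{13}$$
Suppose the followers' and leaders' actions change by vectors of norms $a_1$ and $a_2$. Then $x+F(x)$ changes by at most
$$q^2a_1+q\sqrt{1-q^2}\,a_2\le q\sqrt{a_1^2+a_2^2}.$$
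So both games lie in $\mathcal G_q$. At the NE the leaders play $0$ and every follower plays $\pm d/\sqrt m$, where $d=\sqrt{\Gamma\rho'n}/(1+\eta)\le B$. Take $\eta$ so small that $\epsilon\le(1-\eta)d$ for large $N$.

We need a standard inequality (compare [13]). Let $X,X'$ be bounded with $\mathbb EX'=0$, and let $G$ be an independent standard Gaussian. Then
$$\chi^2(X+G\,\|\,X'+G)\le e^{\mathbb EX'^2/2}\sum_{j\ge1}\frac{(\mathbb EX^j-\mathbb EX'^j)^2}{j!}. \tag{14}$$
To see this, expand the difference of the two densities in Hermite polynomials. By Jensen's inequality, the density of $X'+G$ is at least $e^{-\mathbb EX'^2/2}\phi$, and orthogonality gives (14).

Follower $i$ receives $(1-q^2)(O_k^i-x_k^i)+V_k^i$, where
$$O^i_k=\alpha H_\pm\big(x_k^{\rm L}+W^{\rm L}_{k,\pi(i)}\big)-W^i_{k,\pi(i)}.$$
Fix a constant $J$ and a set $\mathcal J$ of at most $J$ followers. Suppose that $J'$ of them share a USN. After a rotation, their variables $O_k^i$ consist of $\alpha\sqrt{J'}H_\pm+G$ and $J'-1$ independent standard Gaussians.

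Apply (14) with $X=\alpha\sqrt{J'}(H_\pm-\mathbb ES)$ and $X'=\alpha\sqrt{J'}(S-\mathbb ES)$. By (10), their $j$th moments differ by at most $C^je^{-En/2}$ for $1\le j\le j_0$. They always differ by at most $C^j$. Since $j_0!=e^{(2+o(1))EN}$, the right side of (14) is $O(e^{-En})$.

Different USNs have independent noise. Hence, conditionally on the entire past, $(O_k^i)_{i\in\mathcal J}$ has relative entropy $O(e^{-En})$ from a fixed law that does not depend on the sign.

The outputs of the players in $\mathcal J$ are functions of their variables $O^i_1,\dots,O^i_T$, the seed, and their downlink and constraint-channel noise. By convexity and the chain rule, the joint law of these data has relative entropy $O(Te^{-En})$ from a law that does not depend on the sign. By Pinsker's inequality, their laws in the two games are within total variation distance
$$C\sqrt{Te^{-En}}. \tag{15}$$

Now suppose an algorithm succeeds in both games with probability at least $1-\delta$. For each follower, let $s_i$ be $\sqrt m\,x^i_{T+1}/d$, clipped to $[-1,1]$. On success,
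$$\frac1m\sum_i|s_i\mp1|\le\frac\epsilon d\le1-\eta,\qquad\text{so}\qquad\pm\frac1m\sum_is_i\ge\eta.$$
Sample $J$ followers independently and uniformly, and guess the sign of the sum of their $s_i$. By Chebyshev's inequality, this test errs with probability at most $\delta+1/(J\eta^2)$. For large $J$ this is a constant below $1/2$.

By (15), it follows that $T\ge ce^{En}$. Letting $\eta\downarrow0$ and then $E\uparrow\mathcal E(\rho)$ proves the lower bound.

Finally, suppose that each player has its own USN and the algorithm is pooled. Take $\mathcal J$ to be the set of all followers, and include among the data all noise terms other than those at the followers' USNs. These data determine every player's output. Every group now has $J'=1$, so the relative entropy is $O(mTe^{-En})$. The factor $m$ does not change the exponent. ∎

### C. Proof of Corollary 1

Since $\varrho\le1$, Lemma 2(c) gives $\mathcal E(\rho)=0$ for $\rho\ge1$.

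As $\tau=\cot\theta\downarrow0$, we have $A=1/\tau-2/\pi+O(\tau^2)$ and
$$0\le\Psi_A(t)-t/\tau\le\operatorname{artanh}t-t+\tau^2t.$$
Using $|\ell'(y)|\le\min(y^{-1},y^{-3})$ and $\int_0^\infty\ell=\pi/2$, we get
$$\int_0^1\ell(\Psi_A(t))\,dt=\frac{\pi\tau}2-\frac{\tau^2}2+O(\tau^3).$$
By (7), uniformly for $0<\rho\le1$,
$$f_\rho(\theta)=\frac\pi2(1-\rho)\tau-\Big(\rho-\frac12\Big)\tau^2+O(\tau^3). \tag{16}$$
In particular, $\mathcal E(\rho)>0$ for $\rho<1$.

Formula (8) also holds for $E=0$. In that case $v_A$ is positive and harmonic on $\operatorname{Re}p>0$, so $v_A(p)\ge cp$ for small $p>0$. Hence $\varrho_A<1$, which means that $f_1(\theta)<0$ for every $\theta$. Also $f_\rho(\theta)<0$ for $\theta\le\pi\rho/4$. The maximizers therefore tend to $\pi/2$ as $\rho\uparrow1$, and maximizing (16) gives the first expansion.

Since $\cot\theta\le1/\theta$, the first term of (2) is at most $1/\rho$. It equals $1/\rho+o(1)$ at $\theta=\pi\rho/2$, and it is bounded when $\theta$ is bounded away from zero. So only $\theta\to0$ matters as $\rho\downarrow0$.

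In that limit, the substitution $t=\tanh(\pi y/2)$ and an integration by parts show that the integral in (7) tends to
$$\int_0^\infty\frac{\tanh(\pi y/2)}{y(1+y^2)}dy=\frac4\pi\sum_{j\text{ odd}}\int_0^\infty\frac{dy}{(y^2+j^2)(1+y^2)}=\sum_{j\text{ odd}}\frac2{j(j+1)}=\log4.$$
This gives the second expansion. ∎

### D. Proof of Corollary 2

For the upper bound, only (3) needs to be changed. Put $G=-F$. The variational inequalities for $\bar x$ and $x^\star$, together with $\mathbb EZ=0$, give
$$\begin{aligned}0&\ge\langle\mathbb EG(\bar x+Z)-G(x^\star),\bar x-x^\star\rangle\\&=\mathbb E\langle G(\bar x+Z)-G(x^\star),\bar x+Z-x^\star\rangle-\mathbb E\langle G(\bar x+Z)-G(\bar x),Z\rangle\\&\ge\mu\|\bar x-x^\star\|^2-(L-\mu)\mathbb E\|Z\|^2.\end{aligned}$$
Thus (3) holds with $\Gamma=\kappa-1$.

For the lower bound, take $\Gamma=\kappa-3$. Rescale the utilities in (13) so that $F_i=-(L-2\mu)x^i$ for leaders and $F_i=2\mu(\alpha H_\pm-x^i)$ for followers. This changes neither the equilibria nor the testing argument.

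The followers' block of $F$ is Lipschitz in $x^{\rm L}$ with constant $\lambda=2\sqrt{\mu(L-3\mu)}$. Strong monotonicity follows from
$$2\mu a_1^2+(L-2\mu)a_2^2-\lambda a_1a_2\ge\mu(a_1^2+a_2^2).$$
The squared Lipschitz constant of $F$ is at most $4\mu^2+\lambda^2+(L-2\mu)^2=L^2-4\mu^2$. Both games therefore lie in $\mathcal M_{\mu,L}$. ∎

## V. Conclusion

For large contractive games on a box under the partial-derivative model, uplink noise creates a sharp error floor. Gradient play approaches the floor quickly, and every algorithm needs exponentially many iterations to pass it by a fixed factor. For Gaussian uplinks and players with a common seed, we found the exact exponent of this cost.

We have not shown that deterministic algorithms attain this exponent. Below the floor, the exact exponent also remains open for non-Gaussian uplinks, for the subclass of potential games, and for pooled algorithms with a single USN. Theorem 1 shows that the cost is exponential in each of these cases.
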